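\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pk}{\mathsf{Pk}}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\rk}{rk}

\title{Probabilistic Program Equivalence with Untested Integer Registers:\\
Decidable for Reversible Polynomial Updates, Undecidable with Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

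\begin{document}
\maketitle

\begin{abstract}
The decision procedure for history-free Probabilistic NetKAT needs a finite set of packets. We study guarded (unicast) programs whose packets also carry unbounded integer registers, which are updated by polynomial maps and never tested. Two programs are equivalent if they have the same distribution of final packets and registers on every input. We prove that equivalence is decidable if all updates have polynomial inverses, or if all updates permute machine words of every width. Loops and the degrees of the updates are unrestricted, and it suffices to check one computable word width. The main ingredient is a proof of the strong Atiyah conjecture over $\Q$ for congruence groups of arbitrary, possibly infinite, rank. In the other direction, equivalence is undecidable for three registers with increments, decrements, additions, subtractions and resets. It follows that history-free Probabilistic NetKAT itself, over finitely many packets, has undecidable equivalence if copies of a packet are counted instead of merged.
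\end{abstract}

\section{Introduction}

Two probabilistic programs can have the same output distribution although no run of one resembles any run of the other. An algorithm for equivalence must therefore compare infinite sums over runs. When the state space is finite, linear algebra does this. Smolka, Kumar, Foster, Hsu, Kahn, Kozen and Silva~\cite{source} used absorbing Markov chains to decide equivalence for the history-free fragment of the network language Probabilistic NetKAT (ProbNetKAT)~\cite{probnetkat}.

Their method uses finiteness twice. Every field has a finite range, and copies of a packet are merged, so that the output of a loop eventually stops growing. They remark that the actual ranges matter little, provided they are finite. Yet their latency analysis already adds a hop counter, whose range is an artifact of the model. The same is true of checksums and path digests. For such data we would like to prove an equivalence once, for all word widths or over the integers. This paper asks when that can be done automatically.

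If programs can test unbounded registers for zero, they are Turing complete. We therefore consider registers that are updated but never tested, while the finite fields control branches and loops. For this model, equivalence was known to be decidable for counters that are incremented and decremented~\cite{kiefer}, and for words to which letters are appended~\cite{hk,worrell}. The first result uses that the updates commute. The second uses that no update can be undone. Neither property holds for two rounds of a Feistel network and their inverses.

We show that neither property is needed. Call a set of polynomial updates \emph{lossless} if, modulo some prime, their Jacobian matrices are invertible on a nonempty invariant set of residues. Any finite set of maps with polynomial inverses is lossless. So is any finite set of polynomial maps that permute $w$-bit registers for all $w$.

\paragraph{Contributions and outline.}
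We prove three results.
\begin{enumerate}
\item For guarded programs with untested registers whose updates together are lossless, equivalence on all inputs, with all registers observed, is decidable. Inequivalent programs differ by an explicit minimum amount. There is also a computable width $w$ such that equivalence on $w$-bit registers implies equivalence over $\Z$ and at every width (Theorem~\ref{thm:main}). The procedure of~\cite{source}, run at that width, thus decides an infinite-state problem.
\item Without losslessness the problem is $\Pi^0_1$-complete. Three untested registers suffice, with affine updates of which only $x\gets0$ is irreversible (Theorem~\ref{thm:undec}). Equivalence is also undecidable for the language of~\cite{source} when sets of packets are replaced by multisets (Theorem~\ref{thm:bags}).
\item For every $p$-torsion-free, $p$-adically complete ring $\cA$, the group $1+p^2\cA$ satisfies the strong Atiyah conjecture over $\Q$. So does a finite-index subgroup of every finitely generated group of polynomial automorphisms of $\mathbb{C}^d$ (Theorem~\ref{thm:rank} and Corollary~\ref{cor:atiyah}).
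\end{enumerate}
The third result is the technical core of the first. It was known for groups of finite rank~\cite{harris,fl}, by arguments that use Noetherian rings. Nonlinear updates lead to groups of infinite rank, for which we need a different proof.

Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:background} defines the language. Section~\ref{sec:small} turns programs into Markov chains labeled by a congruence group. Section~\ref{sec:rank} proves the rank theorem, and Section~\ref{sec:decide} derives the decision procedure. Section~\ref{sec:undec} proves the undecidability results. We discuss related work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

\section{Overview}\label{sec:overview}

\paragraph{Reversible updates.}
Suppose a packet carries a digest $(x,y)$. One switch applies $A=(x\gets x+y^2+1)$, another applies $B=(y\gets y+x^3)$, and a packet that backs out of a switch undoes its update. Write $\kw{loop}_r\,P$ for the loop that stops with probability $1-r$, and otherwise runs $P$ and repeats. Adapting an example from~\cite{kiefer}, we have
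\[
\kw{loop}_{1/2}\,A\ ;\ \kw{loop}_{1/2}\,A^{-1}\quad\equiv\quad\kw{loop}_{4/5}\,(A\oplus_{1/2}A^{-1}).
\]
The left side performs two updates on average and the right side performs four. The equivalence thus rests on cancellation between runs of different lengths. Here it is an identity between rational functions of $A$. If loops also use $B$ and $B^{-1}$, it becomes an identity between infinite sums over a noncommutative group of polynomial maps.

\paragraph{No near misses.}
Unrolling loops approximates the distance between two programs as closely as we wish. To decide equivalence, it is enough to know that this distance is either zero or at least some computable $\delta$.

We obtain $\delta$ from finite quotients of the group of updates. Over a quotient with $\nu$ elements, the difference between the programs is a rational $\nu\times\nu$ matrix. Its nonzero minors have absolute value at least $2^{-O(\nu)}$. If its rank is close to $\nu$, then Hadamard's inequality bounds the length of its rows from below, independently of $\nu$. The difficulty is to exclude a rank that is a small positive fraction of $\nu$. Our rank theorem says that the limiting fraction is an integer.

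\paragraph{Erasure.}
The difference of two distributions is a signed measure. Resetting $x$ adds up this measure over all values of $x$, and the sum may vanish. We will represent the number $k$ by a signed measure that survives a reset exactly when $k=0$. Neither program ever tests a register, but their difference performs zero tests.

\section{Background: ProbNetKAT with Registers}\label{sec:background}

\subsection{Syntax}
As in~\cite{source}, a packet $\pi\in\Pk$ is a record of finitely many fields with finite ranges. A predicate $t$ is a Boolean combination of tests $\kw{f}=n$ on these fields; $\kw{skip}$ and $\kw{drop}$ are the true and false predicates. We add registers $x=(x_1,\dots,x_d)\in\Z^d$ to the guarded fragment~\cite{mcnetkat}:
\[
P,Q::= t\mid \kw{f}\gets n\mid x\gets g(x)\mid P;Q\mid P\oplus_rQ\mid \kw{if}\ t\ \kw{then}\ P\ \kw{else}\ Q\mid\kw{while}\ t\ \kw{do}\ P.
\]
Here $r\in[0,1]$ is rational, and the \emph{update} $g$ is a tuple in $\Z[x_1,\dots,x_d]^d$. Predicates do not mention registers.

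\begin{definition}
A finite set of updates is \emph{lossless at the prime $p$} if there is a nonempty $\Omega\subseteq\F_p^d$ such that every update $g$ maps $\Omega$ into itself, and its Jacobian matrix $Dg(a)$ is invertible over $\F_p$ for all $a\in\Omega$.
\end{definition}

Two classes of examples satisfy this with $\Omega=\F_p^d$.
\begin{itemize}
\item Updates with constant nonzero Jacobian determinants are lossless at any prime that divides none of the constants. These include injective affine maps, all maps with a polynomial inverse over $\Q$, and assignments $x_i\gets cx_i+u$, where $c\ne0$ and $u$ is a polynomial in the other registers.
\item Updates that permute $(\Z/4)^d$ are lossless at $2$, because $g(a+2u)\equiv g(a)+2Dg(a)u\pmod 4$. These include all updates that are reversible at every word width, such as $x\gets x+2x^2$.
\end{itemize}

\subsection{Semantics}
A program maps an input in $\Pk\times\Z^d$ to a subdistribution on $\Pk\times\Z^d$ in the usual way. A failed predicate drops the packet, and dropped or diverging runs contribute no mass. We write $P\equiv Q$ if the subdistributions agree on every input.

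At \emph{width $w$} the registers range over $\Z/2^w$, and we write $\equiv_w$ for the corresponding equivalence. At a fixed width each update is a finite table, so the program is an ordinary history-free ProbNetKAT program run on single packets. Thus $\equiv_w$ is decidable~\cite{source}.

\section{Small-Step Semantics}\label{sec:small}

\subsection{Chains labeled by updates}
Fix programs $P$ and $Q$. Let $S$ be the monoid of polynomial maps generated by their updates, where $gg'$ means ``first $g$, then $g'$''. Their control-flow graphs together form a Markov chain. Its states are pairs of a program location and a packet, and each transition carries an element of $S$. Let $n$ be the number of states, and let $\Delta\ge2$ be a common denominator of the transition probabilities.

Fix an input packet $\pi$ and an output packet $\pi'$. Call the final state of either program with packet $\pi'$ an \emph{exit}. Remove all transitions out of exits and out of states that cannot reach an exit. Let $M$ be the resulting $n\times n$ matrix over $\Q_{\ge0}[S]$, and let $\bar M$ be the scalar matrix obtained by forgetting the labels. Every state can reach a zero row, so $\bar M^j\to0$.

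Let $\alpha$ be the row vector with $1$ at the start of $P$ on $\pi$, with $-1$ at the start of $Q$ on $\pi$, and with zeros elsewhere. Let $\beta$ be the indicator column of the exits. Define
\[
f=\sum_{j\ge0}\alpha M^j\beta\in\ell^1(S),\qquad f_{\le L}=\sum_{j\le L}\alpha M^j\beta,\qquad \tau_L=\sum_{j>L}|\alpha|\bar M^j\beta .
\]
Thus $f(g)$ is the probability that $P$ outputs $\pi'$ after applying the overall map $g$, minus the same probability for $Q$. The numbers $\tau_L$ are computable rationals that tend to zero, and $\norm{f-f_{\le L}}_1\le\tau_L$.

\begin{lemma}\label{lem:generic}
For arbitrary updates, the following hold.
\begin{enumerate}
\item Given $L$, one can compute $x\in\Z^d$ and $w$ such that the outputs of $P$ and $Q$ on $(\pi,x)$ have $\ell^1$-distance at least $\norm f_1-2\tau_L$, both at width $w$ and over $\Z$.
\item $P\equiv Q$ iff $P\equiv_wQ$ for all $w$, iff $f=0$ for all $\pi,\pi'$.
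\end{enumerate}
\end{lemma}
\begin{proof}
The difference of the outputs at $\pi'$ is the pushforward of $f$ along $g\mapsto g(x)$. Distinct polynomial maps agree only on a proper algebraic set. We can therefore find $x$, and then $w$, such that the finitely many maps in the support of $f_{\le L}$ take distinct values at $x$ modulo $2^w$. The pushforward preserves the norm of $f_{\le L}$ and does not increase that of $f-f_{\le L}$. This gives (1).

If every $f$ vanishes, then $P\equiv Q$. Reduction modulo $2^w$ then gives $P\equiv_wQ$ for all $w$. If some $f$ is nonzero, apply (1) with large $L$.
\end{proof}

\subsection{Moving the labels into a congruence group}
Assume now that the updates are lossless at $p$. We change coordinates along each run so that every update becomes close to the identity. This rescaling is familiar from $p$-adic dynamics~\cite{bell,cx}.

A \emph{chart} is a map $\chi(y)=c+p^2\Lambda y$, where $c\in\{0,\dots,p^4-1\}^d$ reduces to a point of $\Omega$, and $\Lambda\in\{0,\dots,p^2-1\}^{d\times d}$ is invertible modulo $p$. The number of charts is at most
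\[
h=p^{2d^2+4d}.
\]
Let $W$ be the $p$-adic completion of $\Z_p[y_1,\dots,y_d]$, and let $\cA=\operatorname{End}_{\Z_p}(W)$. Like $W$, this ring is $p$-torsion-free and $p$-adically complete. Hence $\Gamma_2=1+p^2\cA$ is a group.

\begin{lemma}\label{lem:charts}
The monoid $S$ acts on the charts, and there are elements $g_\chi\in\Gamma_2$ with $(gg')_\chi=g_\chi\,g'_{\chi\cdot g}$. For each $\chi$, the map $g\mapsto(\chi\cdot g,\,g_\chi)$ is injective.
\end{lemma}
\begin{proof}
Taylor expansion gives $g\circ\chi\equiv g(c)+p^2Dg(c)\Lambda y\pmod{p^4}$, coefficient by coefficient. By losslessness and the chain rule, exactly one chart $\chi'$ is congruent to $g\circ\chi$ modulo $p^4$. Put $\chi\cdot g=\chi'$. This is an action, since composition respects congruences.

Write $g\circ\chi=\chi'+p^4r$, and let $\Lambda'$ be the matrix of $\chi'$. Then
\[
k=\chi'^{-1}\circ g\circ\chi\quad\text{satisfies}\quad k(y)=y+p^2\Lambda'^{-1}r(y).
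\]
Let $g_\chi$ be the operator $u\mapsto u\circ k$ on $W$. It is congruent to the identity modulo $p^2$, so it lies in $\Gamma_2$. The product rule follows by composing substitutions. Finally, $g_\chi$ determines $k$, and $k,\chi,\chi'$ determine $g$.
\end{proof}

\section{Integrality of Ranks}\label{sec:rank}

In this section $\cA$ is any $p$-torsion-free, $p$-adically complete ring with unit, and $\Gamma_N=1+p^N\cA$ for $N\ge2$. Let $G\le\Gamma_2$ be finitely generated, and put $G_N=G\cap\Gamma_N$. These normal subgroups have trivial intersection.

The map $1+p^ja\mapsto a\bmod p$ identifies $G_j/G_{j+1}$ with a subspace $V_j$ of $\cA/p\cA$. By induction, $G_j$ has finite index, so it is finitely generated and $V_j$ is finite. Since $(1+p^ja)^p\equiv1+p^{j+1}a\pmod{p^{j+2}}$, we have
\begin{equation}\label{eq:flag}
V_2\subseteq V_3\subseteq\cdots,\qquad \nu_N:=[G:G_N]=|V_2|\cdots|V_{N-1}|.
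\end{equation}
For a matrix $A$ over $\Q[G]$, let $A_N$ be the rational matrix obtained by replacing each entry with its $\nu_N\times\nu_N$ matrix in the regular representation of $G/G_N$.

\begin{theorem}[Integrality]\label{thm:rank}
For every square matrix $A$ over $\Z[G]$, the sequence $\rank(A_N)/\nu_N$ converges to an integer.
\end{theorem}

We construct a family of valuations $v_s$ on $\Q[\Gamma_N]$, for $0<s<N$. For large $s$ the determinant of a matrix controls $\rank A_N$. For small $s$ it can be computed over $\Gamma_2$, independently of $N$. Concavity in $s$ connects the two ranges.

\subsection{A family of valuations}
Lift a basis of $\cA/p\cA$ to elements $e_i\in\cA$. Every $a\in\cA$ is uniquely a sum $\sum_ia_ie_i$ with $a_i\in\Z_p$ tending to zero. Fix $N$, let $R=R_N=\Q[\Gamma_N]$, and write $[a]$ for the group element $1+p^Na$. Thus $[a][b]=[a+b+p^Nab]$.

Define a linear map from $R$ to commutative power series by
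\[
\iota[a]=\prod_i(1+t_i)^{a_i}.
\]
The coefficient of $t^m$ is $\prod_i\binom{a_i}{m_i}$. These functions span the polynomials in the coordinates $a_i$, so $\iota$ is injective by interpolation. For $u\in R$ with $\iota u=\sum_mc_mt^m$, and for real $s>0$, put
\[
v_s(u)=v_s(\iota u)=\min_m\,\bigl(v_p(c_m)+s|m|\bigr).
\]
The coefficients are bounded, and within each degree they tend to zero. So only finitely many terms lie below any bound. In particular, for $u\ne0$ the function $s\mapsto v_s(u)$ is locally a minimum of finitely many affine functions.

Let $\cP=\F_p[\varpi^{\pm1}][t_i]$, graded so that $\varpi$ has degree $1$ and each $t_i$ has degree $s$. This is a unique factorization domain. The \emph{symbol} $\sigma(u)\in\cP$ is the sum of the terms attaining the minimum, where a coefficient $p^jc$ with $c$ a unit is replaced by $\varpi^j(c\bmod p)$. For the commutative product of series, valuations add and symbols multiply.

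\begin{lemma}\label{lem:val}
For $0<s<N$ there is $\eta>0$ such that
\[
v_s\bigl(\iota(uu')-\iota(u)\iota(u')\bigr)\ge v_s(u)+v_s(u')+\eta\qquad(u,u'\in R).
\]
Hence $v_s$ is a valuation on $R$ with associated graded ring $\cP$, and $v_s(uu'-u'u)\ge v_s(u)+v_s(u')+\eta$.
\end{lemma}
\begin{proof}
We have $\iota[p^kc]=(1+z)^{p^k}$ with $v_s(z)\ge s$. The binomial theorem gives
\[
v_s(\iota[p^kc]-1)\ge\min_{0\le j\le k}(k-j+p^js).
\]
Write the right side for $k=N$ as $2s+\eta$. Then $\eta>0$, because $N\ge2$ and $s<N$. The right side tends to infinity with $k$, so $a\mapsto\iota[a]$ is continuous. We may therefore assume that $u,u'$ are supported on finite $\N$-linear combinations of the $e_i$. Such elements correspond under $\iota$ to the polynomials in $\Q[t_i]$. By bilinearity, we may assume that both are monomials:
\[
\iota u=\prod_{i\le k}(X_i-1),\qquad \iota u'=\prod_{j\le l}(Y_j-1),\qquad X_i=\iota[a^{(i)}],\quad Y_j=\iota[b^{(j)}],
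\]
where the $a^{(i)}$ and $b^{(j)}$ are basis elements. Put $\zeta_{ij}=\iota[p^Na^{(i)}b^{(j)}]-1$. The group law gives
\[
\iota(uu')=\sum_{I,J}(-1)^{k+l-|I|-|J|}\prod_{i\in I}X_i\prod_{j\in J}Y_j\prod_{(i,j)\in I\times J}(1+\zeta_{ij}).
\]
Expand the last product, and collect the terms for each set $H$ of pairs. The result is $\prod_{H}\zeta_{ij}$, times $X_i$ or $Y_j$ for each index that occurs in $H$, times $X_i-1$ or $Y_j-1$ for each other index. At most $2|H|$ indices occur, so its valuation is at least $(k+l)s+|H|\eta$. The term for $H=\emptyset$ is $\iota(u)\iota(u')$. This proves the inequality. Every nonzero homogeneous element of $\cP$ is a symbol, since $\iota R\supseteq\Q[t_i]$.
\end{proof}

\subsection{Concavity of the determinant}
For $0<s<N$, an \emph{$s$-field} is a skew field containing $R$, with a real valuation $v$ that extends $v_s$. We use the following theorem of Cohn~\cite{cohn}: a ring with a $\Z$-valued valuation whose associated graded ring is an Ore domain embeds in a skew field to which the valuation extends. Since $\cP$ is a commutative domain, $s$-fields exist for rational $s$.

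They also exist for irrational $s$. Take $s_j$-fields for rationals $s_j\to s$, and a nonprincipal ultrafilter. The sequences $(x_j)$ with $\lim v(x_j)>-\infty$ along the ultrafilter form a ring. Its quotient by the sequences with limit $+\infty$ is an $s$-field.

A \emph{fraction} is an element $b^{-1}a$ with $a,b\in R$ and $b\ne0$. An \emph{expression} is built from elements of $R$ by sums, products and inverses.

\begin{lemma}[Approximation]\label{lem:approx}
Let $e$ be an expression that is defined in some $s_0$-field, and let $c\in\mathbb{R}$. There is a fraction $b^{-1}a$ such that, for all $s$ near $s_0$ and in every $s$-field, $e$ is defined and $v(e-b^{-1}a)>c$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Fractions are therefore dense in the subfield generated by $R$, and in its completion. The associated graded ring of either consists of the fractions of $\cP$ with homogeneous denominator. So $\sigma$ extends multiplicatively to their nonzero elements, with values in the commutative field $\operatorname{Frac}\cP$.

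Over a skew field $D$, the Dieudonn\'e determinant of an invertible matrix is the signed product of the pivots of Gaussian elimination, taken in the abelianization of $D^\times$. Thus $v(\det X)$ and $\sigma(\det X)$ make sense. We put $v(\det X)=\infty$ for singular $X$. We have
\begin{equation}\label{eq:had}
v(\det X)\ge\sum_i\min_jv(X_{ij}).
\end{equation}
To see this, scale each row to have minimum zero, and eliminate using a pivot of least valuation in each column.

The next lemma is an analogue of the theorem of Sato and Kashiwara on matrices of differential operators~\cite{sk}.

\begin{lemma}[Regularity]\label{lem:regular}
If $s$ is rational and a square matrix $X$ over $R$ is invertible over an $s$-field, then $\sigma(\det X)\in\cP$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}[Concavity]\label{prop:concave}
For a square matrix $X$ over $R$, the number $\varphi_X(s)=v(\det X)$ does not depend on the choice of $s$-field. On $(0,N)$, the function $\varphi_X$ is either identically $\infty$, or finite and concave.
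\end{proposition}
\begin{proof}
Perform Gaussian elimination in an $s_0$-field. This yields expressions for the pivots, and for a remaining block that vanishes in this field. By Lemma~\ref{lem:approx}, the same elimination is valid in every $s$-field with $s$ near $s_0$. The product of the pivots there has valuation $v_s(a)-v_s(b)$, for a fixed close approximation $b^{-1}a$.

Suppose the remaining block is nonempty. By Lemma~\ref{lem:approx} and the continuity of $v_s$ in $s$, the valuations of its entries exceed any given bound on a neighborhood of $s_0$. By~\eqref{eq:had}, $X$ is singular in every $s_0$-field, and $v(\det X)\to\infty$ as $s\to s_0$.

Otherwise $\varphi_X(s)=v_s(a)-v_s(b)$ near $s_0$, in every $s$-field. Just left of $s_0$, the function $v_s(u)$ is affine, and its slope is the largest total $t$-degree in the $s_0$-symbol of $u$. Just right of $s_0$, its slope is the smallest such degree. Both degrees are additive on products. If $s_0$ is irrational, they coincide, so $\varphi_X$ is affine near $s_0$. If $s_0$ is rational, then $\sigma(a)/\sigma(b)=\pm\sigma(\det X)$ lies in $\cP$ by Lemma~\ref{lem:regular}. The left and right slopes of $\varphi_X$ are the largest and smallest $t$-degrees of this polynomial. In both cases $\varphi_X$ is concave near $s_0$.

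The set where $\varphi_X$ is finite is thus open, and $\varphi_X$ is concave on each of its components. At an endpoint of a component inside $(0,N)$, it would tend to $+\infty$. A concave function on a bounded interval is bounded above, so there is no such endpoint.
\end{proof}

The rank of a matrix over a skew field is the largest size of an invertible square submatrix. So a matrix $X$ over $R_N$ has the same rank in all $s$-fields, for all $0<s<N$. We denote it by $\rk_NX$.

\subsection{Changing the level}
Let $\nu=\nu_N$, and choose representatives $\gamma_1,\dots,\gamma_\nu$ for the cosets of $G_N$ in $G$. For $u\in\Z[G]$, define a matrix $\rho(u)$ over $\Z[G_N]$ by
\begin{equation}\label{eq:rho}
\gamma_iu=\sum_j\rho(u)_{ij}\gamma_j .
\end{equation}
Apply $\rho$ to matrices entry by entry. We regard a matrix $X$ over $\Z[G]$ as a matrix over $R_2$, and $\rho(X)$ as a matrix over $R_N$.

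\begin{proposition}\label{prop:level}
For a square matrix $X$ over $\Z[G]$ and $0<s\le1$,
\[
\rk_N\rho(X)=\nu\cdot\rk_2X\qquad\text{and}\qquad\varphi_{\rho(X)}(s)=\nu\cdot\varphi_X(s/p^{N-2}).
\]
\end{proposition}
\begin{proof}
Put $\kappa=p^{N-2}$ and $\varepsilon=s/\kappa$. For $2\le j\le N$, the inclusion $R_j\subseteq R_2$ corresponds to the substitution $t_i\mapsto(1+t_i)^{p^{j-2}}-1$. This polynomial has $\varepsilon$-symbol $t_i^{p^{j-2}}$: that term has valuation at most $1$, and the others have valuation at least $1+\varepsilon$. Hence $v_\varepsilon$ on $R_2$ restricts to $v_{p^{j-2}\varepsilon}$ on $R_j$, and symbols change by $t_i\mapsto t_i^{p^{j-2}}$. In particular, if $g=1+p^ja$ with $a\notin p\cA$, then in $R_2$
\begin{equation}\label{eq:symbol}
\sigma(g-1)=\ell_a^{\,p^{j-2}},\qquad\text{where }\ell_a=\sum_i(a_i\bmod p)\,t_i .
\end{equation}

Let $D$ be an $\varepsilon$-field generated by $R_2$, and let $D'$ be the subfield generated by $R_N$. Then $D'$ is an $s$-field for $R_N$. By density of fractions, its symbols lie in the field $K=\F_p(\varpi,t_i^\kappa)$. Conjugation by $G$ preserves $R_N$ and hence $D'$. So $E=\sum_iD'\gamma_i$ is a subring of $D$ containing $\Z[G]$. It is a domain of left dimension at most $\nu$ over $D'$, and is therefore a skew field.

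We claim that the dimension is exactly $\nu$. Choose a basis of $V_{N-1}$ adapted to the flag~\eqref{eq:flag}. If its $k$th vector first appears in $V_{j_k}$, represent it by $g_k\in G_{j_k}$. Consider the products
\[
\prod_k(g_k-1)^{m_k},\qquad 0\le m_k<p^{N-j_k},
\]
with the factors in a fixed order. By~\eqref{eq:flag} there are $\nu$ of them, say $u_1,\dots,u_\nu$. By~\eqref{eq:symbol}, their symbols are distinct monomials in independent linear forms, with all exponents below $\kappa$. Extend these forms to a basis of all linear forms. The field $K$ is generated by $\varpi$ and the $\kappa$th powers of this basis, so the symbols are linearly independent over $K$. Consequently
\[
v\Bigl(\sum_ky_ku_k\Bigr)=\min_kv(y_ku_k)\qquad(y_k\in D').
\]
This proves the claim, and both $(u_k)$ and $(\gamma_i)$ are bases of $E$.

Equation~\eqref{eq:rho} now defines a ring homomorphism from $E$ to the $\nu\times\nu$ matrices over $D'$. By the last display and a change of basis, there is a constant $C$ such that all entries of $\rho(x)$ have valuation at least $v(x)-C$. For $x\ne0$ and $k\in\Z$, applying~\eqref{eq:had} to $\rho(x^k)$ gives
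\[
k\cdot v(\det\rho(x))\ge\nu\,(k\cdot v(x)-C).
\]
Letting $k\to\pm\infty$ yields $v(\det\rho(x))=\nu\, v(x)$.

Finally, elementary row and column operations over $E$ bring $X$ to diagonal form. Under $\rho$ they become multiplications by block unitriangular and permutation matrices, which preserve rank and $v\circ\det$. Both formulas hold for diagonal matrices, so they hold for $X$.
\end{proof}

\subsection{Comparison with finite quotients}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $X$ be a square matrix over $\Z[G]$, and let $0<s<N$. Replacing each element of $G_N$ by $1$ turns $\rho(X)$ into $X_N$. So the entries of $\rho(X)-X_N$ have valuation at least $s$. Put $X_N$ in Smith normal form $UX_NU'=\operatorname{diag}(d_i)$, with $U,U'$ invertible over $\Z$. Then
\[
U\rho(X)U'=\operatorname{diag}(d_i)+Z,\qquad v_s(Z_{ij})\ge s .
\]
This has two consequences:
\begin{equation}\label{eq:two}
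\varphi_{\rho(X)}(s)\ge s\cdot\corank X_N,\qquad\qquad \#\{i: v_p(d_i)<s\}\le\rk_N\rho(X).
\end{equation}
The first follows from~\eqref{eq:had}. For the second, restrict to the rows and columns with $v_p(d_i)<s$. Given a nonzero row vector $y$, choose $i$ with $v(y_i)$ least. Then $v(y_id_i)<v((yZ)_i)$, so $y$ is not in the kernel. The restricted matrix is therefore invertible.

Let $A$ have size $n$, and put $r=\rk_2A$. We show that the limit is $r$.

\emph{Upper bound.} Take $X=A$. Let $C\ge2$ bound the sum of the absolute values of the coefficients in each row of $A$. The product of the nonzero $d_i$ divides a nonzero minor of $A_N$, so its absolute value is at most $C^{n\nu_N}$. Hence at most $n\nu_N(\log_pC)/s$ nonzero $d_i$ satisfy $v_p(d_i)\ge s$. With $s=N-1$, equation~\eqref{eq:two} and Proposition~\ref{prop:level} give
\[
\frac{\rank A_N}{\nu_N}\le r+\frac{n\log_pC}{N-1}.
\]

\emph{Lower bound.} Assume $r>0$, and take for $X$ an $r\times r$ submatrix of $A$ with $\varphi_X$ finite. The function $\varphi_X$ is concave, and it is nonnegative by~\eqref{eq:had}. So it has a finite limit $\mu$ at $0$. Put $\psi_N=\varphi_{\rho(X)}/\nu_N$. By Proposition~\ref{prop:level}, both $\psi_N(1/2)$ and $\psi_N(1)$ tend to $\mu$. Fix $s>1$. For $N>s$, equation~\eqref{eq:two} and the concavity of $\psi_N$ give
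\[
s\cdot\frac{\corank X_N}{\nu_N}\le\psi_N(s)\le\psi_N(1)+2(s-1)\bigl(\psi_N(1)-\psi_N(1/2)\bigr).
\]
The right side tends to $\mu$. Since $s$ is arbitrary, $\corank(X_N)/\nu_N\to0$. As $X_N$ is a submatrix of $A_N$, we get $\liminf\rank(A_N)/\nu_N\ge r$.
\end{proof}

For a torsion-free group $G$, the strong Atiyah conjecture over $\Q$ says that every matrix over $\Q[G]$ has integer von Neumann rank. We record the following consequence, which is not needed below.

\begin{corollary}\label{cor:atiyah}
Every subgroup of $1+p^2\cA$ satisfies the strong Atiyah conjecture over $\Q$. Every finitely generated group of polynomial automorphisms of $\mathbb{C}^d$ has a subgroup of finite index that satisfies it.
\end{corollary}
\begin{proof}
The group $\Gamma_2$ is torsion-free, since $R_2$ is a domain. A matrix is supported on a finitely generated subgroup, and we may take it square and integral. By L\"uck's approximation theorem~\cite{lueck}, its von Neumann rank is the limit in Theorem~\ref{thm:rank}.

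For the second claim, a finitely generated subring of $\mathbb{C}$ embeds in some $\Z_p$~\cite{cassels}. So we may assume that the generators and their inverses have coefficients in $\Z_p$. The proof of Lemma~\ref{lem:charts} applies unchanged with $\Omega=\F_p^d$. It embeds the stabilizer of a chart in $\Gamma_2$.
\end{proof}

\section{Deciding Equivalence}\label{sec:decide}

We now turn integrality into a lower bound on distances.

\begin{proposition}[Gap]\label{prop:gap}
Let $M$ be an $m\times m$ matrix over $\Q_{\ge0}[\Gamma_2]$ such that $\Delta M$ is integral and $\bar M^j\to0$. Let $\alpha,\beta$ be integer vectors, and let $f=\sum_j\alpha M^j\beta$. If $f\ne0$, then $\norm f_2\ge\Delta^{-m}$.
\end{proposition}
\begin{proof}
Let $G$ be generated by the labels, and let $f_N$ be the pushforward of $f$ to $G/G_N$. Since $f\in\ell^1(G)$ and the $G_N$ have trivial intersection, $\norm{f_N}_2\to\norm f_2$. The matrix of $f_N$ in the regular representation is $F=\alpha_N(I-M_N)^{-1}\beta_N$. Each of its rows has Euclidean length $\norm{f_N}_2$, and its operator norm is at most $\norm f_1$. Let $r_N$ be its rank. Summing the squares of its singular values gives
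\[
\nu_N\norm{f_N}_2^2\le r_N\norm f_1^2 .
\]
So $\liminf r_N/\nu_N>0$.

Consider the following matrix over $\Z[G]$:
\[
A=\begin{bmatrix}\Delta(I-M)&\beta\\ \alpha&0\end{bmatrix}.
\]
The Schur complement of the upper left block of $A_N$ is $-F/\Delta$. Hence $\rank A_N=m\nu_N+r_N$. By Theorem~\ref{thm:rank}, $r_N/\nu_N$ converges to an integer, which must be $1$.

Choose an invertible $r_N\times r_N$ submatrix $F'$ of $F$. The corresponding minor of $A_N$ is a nonzero integer, so
\[
\Delta^{m\nu_N-r_N}\,|\det(I-M_N)|\,|\det F'|\ge1 .
\]
The matrix $M_N$ is nonnegative and its powers tend to zero. Thus $\det(I-M_N)=\exp(-\sum_{j\ge1}\operatorname{tr}(M_N^j)/j)$ lies in $(0,1]$. By Hadamard's inequality, $|\det F'|\le\norm{f_N}_2^{r_N}$. Therefore $\norm{f_N}_2\ge\Delta^{-m\nu_N/r_N}$. Let $N\to\infty$.
\end{proof}

\begin{theorem}[Decidability]\label{thm:main}
Let $P,Q$ be programs as in Section~\ref{sec:background} whose updates together are lossless at a given prime $p$. Let $n$ and $\Delta$ be as in Section~\ref{sec:small}, and put $\delta=\Delta^{-np^{2d^2+4d}}$.
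\begin{enumerate}
\item It is decidable whether $P\equiv Q$.
\item If $P\not\equiv Q$, then on some input their outputs have $\ell^1$-distance at least $\delta/2$.
\item One can compute a width $w$ such that $P\equiv_wQ$ iff $P\equiv Q$, iff $P\equiv_{w'}Q$ for all $w'$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\pi,\pi'$. We first show that $f=0$ or $\norm f_1\ge\delta$. Add a chart to each state of the chain. A transition $i\to j$ with label $g$ becomes a transition $(i,\chi)\to(j,\chi\cdot g)$ with label $g_\chi$ and the same probability. The new chain has at most $nh$ states, and the powers of its scalar matrix still tend to zero.

Start in a fixed chart $\chi_0$, and accept at the exits in a chart $\chi_1$. By Lemma~\ref{lem:charts}, the resulting element of $\ell^1(\Gamma_2)$ is an injective relabeling of the restriction of $f$ to $\{g:\chi_0\cdot g=\chi_1\}$. If $f\ne0$, this restriction is nonzero for some $\chi_1$. Proposition~\ref{prop:gap} then gives $\norm f_1\ge\norm f_2\ge\delta$.

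Now compute $L$ with $\tau_L\le\delta/4$, and compute the finite sum $f_{\le L}$. Its $\ell^1$-norm is at most $\delta/4$ if $f=0$, and at least $3\delta/4$ otherwise. With Lemma~\ref{lem:generic}(2), this proves (1). Lemma~\ref{lem:generic}(1) for the same $L$ proves (2). It also proves (3), if we take the largest of the widths obtained for all pairs $\pi,\pi'$, since equivalence at a width implies equivalence at every smaller width.
\end{proof}

\section{Erasure and Undecidability}\label{sec:undec}

Some hypothesis on the updates is necessary. In the next theorem all updates except the resets have affine inverses, so without the resets Theorem~\ref{thm:main} would apply.

\subsection{Three registers}
\begin{theorem}\label{thm:undec}
Equivalence is $\Pi^0_1$-complete for programs as in Section~\ref{sec:background}. Hardness holds for programs with one loop, three registers $x_1,x_2,z$, and the updates
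\[
x_i\gets x_i\pm1,\qquad z\gets z\pm x_i,\qquad x_i\gets0,\qquad z\gets0 .
\]
The same holds for the problem of equivalence at all widths.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:generic}(2), the two problems coincide and lie in $\Pi^0_1$.

For hardness, take a deterministic two-counter machine~\cite{minsky} that starts with both counters zero and empties them before halting. Each location other than $\kw{halt}$ has either one transition $\kw{inc}_i$, or two transitions $\kw{dec}_i$ and $\kw{zero}_i$. Call a path in the control graph \emph{valid} if it takes $\kw{dec}_i$ only when counter $i$ is positive, and $\kw{zero}_i$ only when it is zero. There is exactly one valid path from the start to $\kw{halt}$ if the machine halts, and none otherwise.

We use a field $\kw{loc}$ for the location and a one-bit field $\kw{sgn}$. Let $\kw{flip}$ negate $\kw{sgn}$, and write $P\ominus Q$ for $P\oplus_{1/2}(Q;\kw{flip})$. Translate the operations as follows:
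\begin{align*}
\kw{inc}_i&:\quad z\gets z+x_i\ ;\ (\kw{skip}\ominus x_i\gets x_i+1),\\
\kw{dec}_i&:\quad(\kw{skip}\ominus z\gets z-x_i)\ ;\ x_i\gets x_i-1,\\
\kw{zero}_i&:\quad x_i\gets0 .
\end{align*}
The program $B$ sets $\kw{sgn}$ and all registers to zero, and $\kw{loc}$ to the start. It then loops while $\kw{loc}\ne\kw{halt}$. Each iteration drops the packet with probability $1/2$. Otherwise it picks a transition out of $\kw{loc}$ uniformly, runs its translation, and updates $\kw{loc}$. After the loop, $B$ resets $x_1$ and $x_2$. Put
\[
P_+=B\,;\,\kw{sgn}=0,\qquad P_-=B\,;\,\kw{sgn}=1\,;\,\kw{sgn}\gets0 .
\]

Fix a path, and follow the Laurent polynomial
\[
F=\mathbb{E}\bigl[(-1)^{\kw{sgn}}\,u_1^{x_1}u_2^{x_2}q^z\bigr]
\]
along it, where the expectation is over the choices in $\ominus$. Initially $F=1$. Showing only the variable $u=u_i$, the three translations act by
\[
\kw{inc}:F\mapsto\tfrac12(1-u)F(qu),\qquad
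\kw{dec}:F\mapsto\frac{F(u)-F(u/q)}{2u},\qquad
\kw{zero}:F\mapsto F(1).
\]
Let $E_k(u)=\prod_{j=0}^{k-1}(1-q^ju)$. For $k\ge1$ we have
\[
E_k(u)=(1-q^{k-1}u)E_{k-1}(u),\qquad E_k(u/q)=(1-u/q)E_{k-1}(u).
\]
We obtain the following rules, familiar from $q$-calculus:
\[
\kw{inc}\,E_k=\tfrac12E_{k+1},\qquad
\kw{dec}\,E_k=\begin{cases}\frac{1-q^k}{2q}E_{k-1}&k>0,\\0&k=0,\end{cases}\qquad
\kw{zero}\,E_k=\begin{cases}0&k>0,\\E_0&k=0.\end{cases}
\]
By induction, after a valid path with counter values $k_1,k_2$ we have $F=c(q)E_{k_1}(u_1)E_{k_2}(u_2)$ with $c\ne0$. The first invalid step makes $F$ zero, and it stays zero.

The outputs of $P_+$ and $P_-$ are constant except for $z$. The generating function of their difference is the sum of the final $F$ over all paths to $\kw{halt}$, each weighted by its positive probability. This rearrangement is legitimate because the total probability is finite. Invalid paths contribute zero, and a valid path contributes a nonzero multiple of its $c(q)$. So $P_+\equiv P_-$ iff the machine does not halt.
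\end{proof}

\subsection{Counting packets}
We return to the language of~\cite{source}, with finite fields, no registers, parallel composition $\&$, and iteration. To measure load, one wants to count the copies of a packet. In the \emph{multiset semantics}, programs act on $(\N\cup\{\infty\})^{\Pk}$. Tests filter, assignments add the multiplicities of packets that they identify, and $P\,\&\,Q$ adds independent outputs of $P$ and $Q$. The program $P^*$ outputs $a_0+a_1+\cdots$, where $a_0$ is the input and $a_{j+1}$ is sampled from $P$ on $a_j$. As in~\cite{source}, $\oplus_r$ tosses one coin for its whole input, and conditionals and loops are encoded with $\&$ and iteration.

\begin{theorem}\label{thm:bags}
Equivalence of history-free ProbNetKAT programs under the multiset semantics is undecidable. This holds even for programs whose output on every finite input is almost surely finite.
\end{theorem}
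\begin{proof}
We store the registers of $P_\pm$ as multiplicities. Let $k$ count the updates executed after initialization, where the $\kw{skip}$ in each $\ominus$ counts as an update. Then $k$ depends only on the path, and $|x_i|\le k$. Consider the seven numbers
\[
1,\qquad k,\qquad k\pm x_1,\qquad k\pm x_2,\qquad \hat z=z+\tbinom k2 .
\]
Every update acts on them by a linear map with coefficients in $\N$:
\begin{itemize}
\item The number $k$ grows by $1$.
\item The pair $(k+x_i,\,k-x_i)$ grows by $(2,0)$, $(0,2)$ or $(1,1)$ when $x_i$ is incremented, decremented or left alone. A reset replaces both entries by $k+1$.
\item The number $\hat z$ grows by $k\pm x_i$ under $z\gets z\pm x_i$, and by $k$ otherwise.
\end{itemize}
Introduce a field $\kw{type}$ with seven values. Any such linear map is a parallel composition of terms $\kw{type}=i\,;\kw{type}\gets j$, each repeated according to its coefficient. Replace the updates of $P_\pm$ by these programs. At the start, initialize all fields, giving the packet the type that represents $1$. At the end, keep only that type and the type that represents $\hat z$.

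All packets share their coins and their values of $\kw{loc}$ and $\kw{sgn}$, so they follow a single run together. On one input packet, the output is empty if that run drops, and otherwise represents $(1,\hat z)$. For each path, passing from $z$ to $\hat z$ multiplies the final $F$ by a power of $q$. So the two output distributions agree iff the machine does not halt. On an input of $m\in\N\cup\{\infty\}$ packets, all output multiplicities are multiplied by $m$, which preserves agreement.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{ProbNetKAT.}
Our labeled chains extend the absorbing chains of Smolka et al.~\cite{source,mcnetkat}. Kahn~\cite{kahn} proved undecidability of several support, threshold and comparison problems for ProbNetKAT with histories. Our reductions concern equivalence and use no histories. Ong and Kozen~\cite{ong} decide equivalence for a multiset semantics in which each copy of a process tosses its own coins. Theorem~\ref{thm:bags} concerns the shared coins of ProbNetKAT.

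\paragraph{Programs with unbounded data.}
The closest decidability results are those of Kiefer et al.~\cite{kiefer} for reward automata and of Harju and Karhum\"aki~\cite{hk} for multitape automata; see also Worrell~\cite{worrell}. In our model they correspond to the updates $x_i\gets x_i+c$ and $x_i\gets kx_i+c$, where the latter appends a digit in base $k$. These algorithms are far more efficient than ours, and the use of skew fields for automata equivalence comes from~\cite{hk}. Polynomial automata~\cite{bdsw} allow arbitrary polynomial updates, but their outputs are compared word by word, without summing over runs. Barthe, Jacomme and Kremer~\cite{bjk} study equivalence over all extensions of a finite field, a question analogous to equivalence at all widths.

Other methods allow tests on unbounded data. Chen et al.~\cite{chen} decide equivalence between certain almost surely terminating loops and loop-free specifications. Ma et al.~\cite{ma} compare loops by synthesizing rational generating functions, and Chatterjee et al.~\cite{chatterjee} search for certificates of inequivalence. These methods do not give a decision procedure for our class.

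\paragraph{Ranks over group rings.}
Theorem~\ref{thm:rank} extends results of Harris~\cite{harris} and of Farkas and Linnell~\cite{fl} on $p$-adic Lie groups. Those results would suffice for affine updates. However, finitely generated groups of polynomial automorphisms need not be linear~\cite{mathieu}. Nor can one pass to linear quotients by truncating Taylor series at a common fixed point, since $x\gets x+1$ has no finite orbit.

Our proof combines several classical ideas. The valuations follow Lazard~\cite{lazard} and Schneider and Teitelbaum~\cite{st}. The skew fields are Cohn's~\cite{cohn}, and the regularity lemma follows Sato and Kashiwara~\cite{sk}. The combination of concavity with $p$th-power substitutions is modeled on the theory of $p$-adic differential equations~\cite{kedlaya}. The use of integer determinants over finite quotients goes back to L\"uck~\cite{lueck}, and Grabowski~\cite{grabowski} used the Atiyah conjecture to obtain algorithms for group rings.

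\section{Conclusion}\label{sec:conclusion}

For guarded programs with untested registers, equivalence remains decidable over the integers when the updates are lossless, and one word width settles all the others. Allowing resets makes the problem undecidable, as does counting packets in history-free ProbNetKAT.

Several cases lie between these results. Our decision procedure does not cover a fixed initial value of the registers, or a comparison of only some registers. It also does not cover the pair of updates $x\gets x+1$ and $x\gets x^2$, which is lossless at no prime. Finally, our bounds are much too large for practice, and it would be useful to know how small the cutoff width can be.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
For $b\ne0$, put $\partial a=ba-ab$. In any skew field containing $R$ we have $ab^{-1}=b^{-1}a+b^{-1}(\partial a)b^{-1}$. Iterating gives
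\begin{equation}\label{eq:swap}
ab^{-1}=b^{-J}\sum_{j<J}b^{J-1-j}\,\partial^ja\;+\;b^{-J}(\partial^Ja)\,b^{-1}.
\end{equation}
The first term is a fraction. The second has valuation $v_s(\partial^Ja)-(J+1)v_s(b)$ in every $s$-field. This is continuous in $s$ or identically $\infty$. At $s_0$ it is at least $v_{s_0}(a)-v_{s_0}(b)+J\eta$, by Lemma~\ref{lem:val}. So the lemma holds for $ab^{-1}$. It then holds for products and sums of two fractions, because
\begin{equation}\label{eq:ops}
b^{-1}a\cdot b'^{-1}a'=b^{-1}(ab'^{-1})a',\qquad
b^{-1}a+b'^{-1}a'=b^{-1}\bigl(a+(bb'^{-1})a'\bigr).
\end{equation}
In both cases~\eqref{eq:swap} gives approximating fractions with denominator $b'^Jb$.

We now use induction on $e$, for all $c$ at once. The case $e\in R$ is trivial. Suppose $e$ is $e_1+e_2$ or $e_1e_2$. By induction, the valuations of $e_1$ and $e_2$ are uniformly bounded below near $s_0$. We may therefore replace them by sufficiently close fractions, and apply~\eqref{eq:ops}.

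Suppose $e=e_1^{-1}$, and let $\lambda<\infty$ be the valuation of $e_1$ in the given $s_0$-field. Choose a fraction $y=b^{-1}a$ with
\[
v(e_1-y)>\max(\lambda+1,\ c+2\lambda+2)
\]
near $s_0$. Then $v(y)=\lambda$ at $s_0$, so $v(y)<\lambda+1$ nearby. There $v(e_1)=v(y)$, so $e_1\ne0$, and
\[
v(e_1^{-1}-a^{-1}b)=v(e_1-y)-2v(y)>c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Work in the completion $D$ of the subfield generated by $R$. Its value group is discrete, since $s$ is rational and fractions are dense. Fix an irreducible $\theta\in\cP$. For $x\in D^\times$, let $o(x)\in\Z$ be the exponent of $\theta$ in $\sigma(x)$. By unique factorization, it suffices to show that $o(\det X)\ge0$ for each $\theta$.

Let $O$ be the closure of the set of fractions $b^{-1}a$ with $o(b)=0$. These denominators are closed under multiplication, so $O$ is a ring by~\eqref{eq:swap} and~\eqref{eq:ops}. It contains $R$, and $o\ge0$ on its nonzero elements. Conversely, take a nonzero homogeneous fraction of $\cP$ in which $\theta$ has nonnegative exponent. Its numerator and denominator in lowest terms are homogeneous, so they lift to $R$. It is therefore the symbol of an element of $O$.

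We claim that $O$ has division with remainder with respect to $o$. Let $x,y\in O$ with $x\ne0$. While $y\ne0$ and $o(y)\ge o(x)$, choose $z\in O$ with $\sigma(z)=\sigma(y)/\sigma(x)$, and replace $y$ by $y-zx$. This strictly increases $v(y)$. If the process never stops, then $v(y)\to\infty$ by discreteness, and the sum of the elements $z$ converges in $O$. In either case the original $y$ equals $zx+y'$ for some $z,y'\in O$ with $y'=0$ or $o(y')<o(x)$.

The Euclidean algorithm now makes $X$ triangular by row swaps and elementary row operations over $O$. The diagonal entries are nonzero elements of $O$. Up to sign, the product of their symbols is $\sigma(\det X)$. Hence $o(\det X)\ge0$.
\end{proof}

\end{document}
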